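# Which Uncertainty Sets Preserve Distributiveness? A Zero–One Law for Robust Power Control under Symmetric Norms

Claude

*Autonomous unpublished manuscript*

**Abstract** Nominal wireless power control needs no message passing, but its robust counterpart does. How much of this overhead is unavoidable? We answer the question for arbitrary randomized broadcast protocols and all row-wise uncertainty sets that are nonnegative linear images of a symmetric norm ball. The number of users $L$ tends to infinity, while the price of robustness $\kappa$ and the nominal noise rise stay bounded. A protocol must assign every user at least its optimal robust power, and is judged by the fraction of power it wastes. We attach to each norm an explicit exponent $\alpha\in[0,1]$. With messages of $L^\beta$ bits and $\beta>\alpha$, two rounds give a robustly feasible allocation with vanishing waste. For $\beta<\alpha$, no fixed number of rounds gives a nontrivial guarantee uniformly in $\kappa$. For messages of $L^{o(1)}$ bits there is a zero–one law: the least waste after $r\ge2$ rounds is $0$ if $\alpha=0$, and exactly $(1-1/\kappa)^{r+1}$ otherwise. The latter value is attained by fixed-point iteration with infrequent feedback. Ellipsoids fall on the first side. Cross-polytopes and D-norm sets with budget at most $L^{1-c}$ fall on the second.

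**Keywords** Wireless power control · distributed robust optimization · communication complexity · symmetric norms.

## 1 Introduction

Distributed robust optimization (DRO) looks for robust formulations that can still be solved with little coordination. Wu, Yang, Huang, Wang and Chiang [1] carried out this program for wireless power control. They proposed a fixed-point iteration with infrequent feedback and applied it to ellipsoidal, polyhedral and D-norm uncertainty. They observed that more robustness calls for more message passing. That tradeoff, however, describes one family of algorithms. It does not say whether a better protocol could avoid the overhead, or whether some uncertainty models are inherently more distributed than others.

We settle both questions in the large-network limit, for all models generated by symmetric norms. Robustness is measured by its price $\kappa$, a bound on the ratio of each user's robust optimal power to its nominal optimal power. Both $\kappa$ and the nominal noise rise are held fixed as the network grows. Protocols may use arbitrary messages of a given length, shared randomness, unlimited computation and unlimited interference measurements.

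The answer depends on one property of the norm: how many disjoint copies of a vector it can combine while behaving like a maximum. If this number is subpolynomial, every user can summarize its uncertainty set in a short message, and two rounds suffice for every $\kappa$. Otherwise no protocol with subpolynomial messages improves on the iteration of [1] in the worst case, even in the leading constant. There is no intermediate behavior. If the uncertainty may only be scaled link by link, the same classification holds, with the round count on the hard side determined up to a factor of about two.

Section 2 gives the model and reviews earlier work. Section 3 presents the classification, the algorithms and the converse bounds. Sections 4 and 5 treat ellipsoids, polyhedrons and the D-norm, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Background

### 2.1 The Nominal and Robust Problems

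There are $L$ users, a normalized noise vector $v\succ0$, and a nonnegative nominal channel matrix $\bar F$ with spectral radius below one. The nominal optimum is $\bar p=(I-\bar F)^{-1}v$. The distributed power control (DPC) algorithm $p\leftarrow v+\bar Fp$ finds it from local interference measurements alone [2].

If row $i$ of the channel matrix ranges over an uncertainty set $\mathcal F_i$, the robust problem is

$$\text{minimize } \mathbf 1^Tp\quad\text{subject to } p\succeq v+\bar Fp+g(p),\quad p\succeq0, \tag{1}$$

where $g_i(p)=\sup_{F_i\in\mathcal F_i}(F_i-\bar F_i)^Tp$ is the protection function. Write $\Phi(p)=\bar Fp+g(p)$. This map is monotone, convex and positively homogeneous. When (1) is feasible, its solution satisfies $p^*=v+\Phi(p^*)$, and every feasible vector dominates $p^*$ [1, 3].

Convergence rates of fixed-point power control are studied in [1, 4], and cutting-plane methods for DRO in [5]. The round lower bounds of [6] concern a restricted class of methods, while those of [7] come from the diameter of the communication graph. Communication bounds for general linear programs appear in [8, 9]. These works do not classify uncertainty models.

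The closest techniques come from data streams. Our converse bounds use the pointer-chasing argument of Nisan and Wigderson [10], in the total-variation form discussed in [11]. The reachability construction of Appendix C follows [12, 13]. Our summaries use level sets, as do Indyk and Woodruff [14] and Błasiok et al. [15]. The latter characterize the streaming complexity of symmetric norms. Their dividing line differs from ours: $\ell_q$ with $2<q<\infty$ is hard there and easy here.

### 2.2 Uncertainty Models and Protocols

A norm on $\mathbb R^L$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. We normalize $\|e_1\|=1$. Such a norm is monotone in the absolute values of the coordinates, and $\|y\|_\infty\le\|y\|\le\|y\|_1$. Shorter vectors are padded with zeros.

A *model* specifies one symmetric norm for each $L$. As is usual in robust optimization [16, 17], user $i$ has a *loading matrix* $A_i$, here nonnegative and $L\times L$, and

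$$\mathcal F_i=\{\bar F_i+A_i^T\xi:\ \xi\succeq0,\ \|\xi\|_*\le1\},\qquad g_i(p)=\|A_ip\|. \tag{2}$$

Here $\|\cdot\|_*$ is the dual norm. Dropping the condition $\xi\succeq 0$ does not change $g_i$. The three protection functions of [1], without virtual users, correspond to diagonal loadings.

Fix $\kappa>1$ and $\nu\ge1$. An *instance* is a feasible problem (1)–(2) with

$$p^*\preceq\kappa\bar p,\qquad \bar p\preceq\nu v,\qquad 1\le v_i\le2^L .$$

Thus $\kappa$ bounds the price of robustness and $\nu$ the nominal noise rise. The last condition only serves to bound the length of floating-point numbers. Put

$$\theta=1-1/\kappa,\qquad K=\kappa\nu .$$

The model, $\kappa$ and $\nu$ are public, and user $i$ knows $v_i$, $\bar F_i$ and $A_i$. In each of $r$ rounds, all users simultaneously broadcast $B$ bits each. They may also use any number of measurement slots at any time. In such a slot they choose powers $p$, and user $i$ learns $(\bar Fp)_i$. Computation and shared randomness are free. Finally user $i$ outputs $\hat p_i$.

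A protocol has *gap* $\delta$ if on every instance, with probability at least $1/2$,

$$\hat p\succeq p^*\qquad\text{and}\qquad \mathbf 1^Tp^*\ge(1-\delta)\,\mathbf 1^T\hat p. \tag{3}$$

Let $\delta_L(r,B)$ be the infimum of the achievable gaps. Robust feasibility implies $\hat p\succeq p^*$, so lower bounds on $\delta_L$ also apply to protocols that must be robustly feasible. For short messages define

$$\delta^*(r)=\inf_{B_L=L^{o(1)}}\ \limsup_{L\to\infty}\ \delta_L(r,B_L).$$

## 3 Robust Power Control with General Symmetric Uncertainty Sets

For $w\in\mathbb R^m_+$, let $w^{(n)}$ be the concatenation of $n$ copies of $w$. For $t\ge1$ define

$$h_L(t)=\max\{n:\ \|w^{(n)}\|\le t\|w\|\text{ for some nonzero }w\in\mathbb R_+^m\text{ with }mn\le L\}.$$

If $\|w^{(n)}\|\le t\|w\|$, then monotonicity gives, for all $y\in\mathbb R^n_+$,

$$\frac1t\max_jy_j\ \le\ \frac{\|(y_1w,\dots,y_nw)\|}{\|w^{(n)}\|}\ \le\ \max_jy_j. \tag{4}$$

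So $h_L(t)$ measures how large a maximum the norm can imitate. The *message exponent* of the model is

$$\alpha=\lim_{t\to\infty}\ \limsup_{L\to\infty}\ \frac{\log h_L(t)}{\log L}.$$

**Theorem 1** *For every model the following statements hold.*

1) *If $\beta>\alpha$, then $\delta_L(2,L^\beta)\to0$ for all fixed $\kappa$ and $\nu$.*

2) *If $0\le\beta<\alpha$, then for all fixed $r$ and $\nu$, $\limsup_L\delta_L(r,L^\beta)\to1$ as $\kappa\to\infty$.*

3) *For all fixed $\kappa$ and $\nu$, $\delta^*(1)=\theta^2$, and for $r\ge2$,*

$$\delta^*(r)=\begin{cases}0,&\alpha=0,\\ \theta^{r+1},&\alpha>0.\end{cases}$$

4) *If only diagonal loadings are allowed, statement 3) holds with its last case replaced by $\theta^{2r+2}\le\delta^*(r)\le\theta^{r+1}$.*

When $\alpha>0$, a small gap $\delta$ therefore costs on the order of $\log(1/\delta)/\log(1/\theta)$ rounds of short messages, which is about $\kappa\ln(1/\delta)$ for large $\kappa$. We derive Theorem 1 at the end of this section, from two algorithms and two converse bounds.

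### 3.1 Infrequent Feedback

The first algorithm is the iteration of [1] with a long update interval, followed by a rescaling. Its analysis is a standard contraction argument.

**Algorithm 1** *Set $x^{-1}=0$. For $s=0,\dots,r$, run DPC with noise vector $v+g(x^{s-1})$ to obtain $x^s$, and broadcast $x^s$ if $s<r$. Output $x^r/(1-\theta^{r+1})$.*

**Theorem 2** *For every model, $\delta_L(r,B)\le\theta^{r+1}+(r+1)/L$ with $B=O(\log(KL))$.*

*Proof* Let $T(x)=\bar p+(I-\bar F)^{-1}g(x)$. This map is monotone and fixes $p^*$, and $x^s=T(x^{s-1})$. For $c\in[0,1]$,

$$T(cp^*)=cp^*+(1-c)\bar p\succeq(1-\theta(1-c))\,p^*.$$

Hence $(1-\theta^{s+1})p^*\preceq x^s\preceq p^*$, which gives gap $\theta^{r+1}$ in exact arithmetic.

The limit $y$ of each DPC run satisfies $y\preceq Kv$, so $\bar Fy\preceq y-v\preceq(1-1/K)y$. A run started at zero thus converges from below at a known rate. Stop it and round down, with total relative error at most $1/L$. The result fits in $O(\log(KL))$ bits. Since $T(cx)\succeq cT(x)$ for $c\le1$, the last computed iterate lies between $(1-1/L)^{r+1}x^r$ and $x^r$. Dividing the output by $(1-1/L)^{r+1}$ proves the claim. ∎

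*Remark 1* In exact arithmetic, $m-1$ further rounds with $m=\lceil K\rceil$ make the output robustly feasible at the same gap. Let $x$ be the average of $x^r,\dots,x^{r+m-1}$. We have $\Phi(x^s)=x^s-v+g(x^s)-g(x^{s-1})$ and $g(p^*)\preceq p^*-\bar p\preceq\theta Kv$. Convexity and telescoping give

$$\Phi(x)\preceq x-v+\theta^rg(p^*)/m\preceq x-(1-\theta^{r+1})v .$$

Hence $x/(1-\theta^{r+1})$ is feasible.

### 3.2 A Two-Round Algorithm

A norm that cannot imitate a large maximum is insensitive to rare coordinates, so it can be estimated by sampling. Below, $|A|$ denotes the entrywise absolute value.

**Lemma 1** *Let $\varepsilon,\zeta\in(0,1/2)$, let $u\succ0$ be public, and let $A$ be a real $L\times L$ matrix with $\|\,|A|u\,\|\le1$. There is a random summary of $A$ of*

$$O\big(h_L(1/\varepsilon)\,\varepsilon^{-6}\log^4(L/(\varepsilon\zeta))\big)$$

*bits with the following property. For each fixed $0\preceq p\preceq u$, with probability at least $1-\zeta$, the summary and $p$ yield an estimate of $\|Ap\|$ with error at most $7\varepsilon$.*

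*Proof* See Appendix A.

Given $\delta\in(0,1)$, put $t=250K^3/\delta$, $\eta=\delta/(4K)$ and $n=\lceil K\ln(1/\eta)\rceil$.

**Algorithm 2** *In round 1, user $i$ broadcasts a number $\tilde v_i\in[v_i,(1+1/t)v_i]$. In round 2, it broadcasts $n$ independent summaries of $\Phi_i$, which define estimates $\hat\Phi^1_i,\dots,\hat\Phi^n_i$. Every user then sets $x^0=0$ and locally computes*

$$x^s=\min\{K\tilde v,\ \tilde v+\hat\Phi^s(x^{s-1})\},\qquad s=1,\dots,n,$$

*with the minimum taken componentwise. The output is $\hat p=x^n/(1-3\eta K)$.*

Fresh samples are used at each step, as in phased Q-learning [18].

**Theorem 3** *Algorithm 2 can be implemented with $B=O(h_L(t)\,t^7\log^4(tL))$ and no measurements. With probability at least $1-1/L$, its output is robustly feasible and satisfies $(1-\delta)\hat p\preceq p^*$.*

*Proof* We have $\Phi(\tilde v)\preceq2\Phi(p^*)\preceq2Kv$. Lemma 1 therefore applies to $A_i/(2K^2\tilde v_i)$, with $u=K\tilde v$, $\varepsilon=1/t$ and $\zeta=1/(2nL^2)$. It also applies to the matrix whose only nonzero row is $\bar F_i/(2K^2\tilde v_i)$. A summary of $\Phi_i$ consists of one summary of each matrix. Since $n\le t$, the message length is as stated.

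The vector $x^{s-1}$ is independent of the $s$-th summaries. Hence, with probability at least $1-1/L$, for all $i$ and $s$,

$$\big|\tilde v_i+\hat\Phi_i^s(x^{s-1})-v_i-\Phi_i(x^{s-1})\big|\le\frac{v_i+28K^2\tilde v_i}{t}\le\eta v_i .$$

On this event we claim that

$$(1-\eta)\big(1-(1-1/K)^s\big)\,p^*\preceq x^s\preceq(1+\eta)\,p^*.$$

The upper bound follows by induction from $v+\Phi(p^*)=p^*$ and homogeneity. The lower bound follows by induction from

$$v+\Phi(cp^*)=cp^*+(1-c)v\succeq\big(c+(1-c)/K\big)p^*,\qquad c\in[0,1].$$

Truncation at $K\tilde v\succeq p^*$ preserves both bounds.

Thus $x^n\succeq(1-2\eta)p^*$, and

$$\Phi(x^n)\preceq(1+\eta)p^*-v\preceq x^n+3\eta p^*-v\preceq x^n-(1-3\eta K)v .$$

So $\hat p$ is feasible. Finally, $p^*\succeq\frac{1-3\eta K}{1+\eta}\,\hat p\succeq(1-\delta)\hat p$. ∎

*Remark 2* Theorem 3 also holds for signed loadings, provided that the full set $\{\bar F_i+A_i^T\xi:\|\xi\|_*\le1\}$ contains only nonnegative rows. In that case $\Phi$ is still monotone. Moreover $\|A_ie_j\|\le\bar F_{ij}$, so $\|\,|A_i|\tilde v\,\|\le\bar F_i^T\tilde v\le 2Kv_i$. The proof is otherwise unchanged.

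### 3.3 Robustness-Distributiveness Tradeoff

In the converse bounds, $r\ge1$, $t\ge 1$, $\kappa$ and $\nu$ are fixed, and $L\to\infty$ along any sequence on which the hypotheses hold.

**Theorem 4** *If $1\le B\le h_L(t)/\log^3L$, then*

$$\delta_L(r,B)\ge1-t^{r+1}(1-\theta^{r+1})-o(1).$$

*Proof* See Appendix B.

**Theorem 5** *Let $B=L^{o(1)}$, and allow only diagonal loadings.*

1) *For every model, $\delta_L(1,B)\ge\theta^2-o(1)$.*

2) *If $\alpha>0$, then $\limsup_L\delta_L(r,B)\ge\theta^{2r+2}$.*

*Proof* See Appendix C.

Theorem 4 matches Theorem 2 when $t$ is close to one. The next lemma reduces the distortion $t$ at a polynomial cost in $h_L$. It is the blocking argument of James [19].

**Lemma 2** *Let $n,j$ be positive integers with $n^j\le h_L(t)$. Then some nonzero $w\succeq0$ of length at most $n^{j-1}L/h_L(t)$ satisfies $\|w^{(n)}\|\le t^{1/j}\|w\|$. In particular, $h_L(t^{1/j})\ge\lfloor h_L(t)^{1/j}\rfloor$.*

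*Proof* Let $w_0$ attain $h_L(t)$. The numbers $\|w_0^{(n^i)}\|$, $i=0,\dots,j$, grow by a total factor of at most $t$. So for some $i<j$, the ratio of term $i+1$ to term $i$ is at most $t^{1/j}$. Take $w=w_0^{(n^i)}$. ∎

*Proof of Theorem 1* For each fixed $t$ we have $h_L(t)\le L^{\alpha+o(1)}$. Theorem 3 then gives statement 1), and also $\delta^*(r)=0$ for $r\ge2$ when $\alpha=0$.

If $\beta<\alpha$, there is a $t$ with $L^\beta\le h_L(t)/\log^3L$ for infinitely many $L$. Theorem 4 gives

$$\limsup_L\delta_L(r,L^\beta)\ge1-t^{r+1}(r+1)/\kappa,$$

which proves statement 2).

If $\alpha>0$, there are $t$ and $c>0$ with $h_L(t)\ge L^c$ for infinitely many $L$. For these $L$, Lemma 2 gives $h_L(t^{1/j})\ge\lfloor L^{c/j}\rfloor$. Theorem 4 therefore applies to every $B=L^{o(1)}$ with distortion $t^{1/j}$. Letting $j\to\infty$ gives $\delta^*(r)\ge\theta^{r+1}$.

Theorem 2 supplies the matching upper bounds. Theorem 5 supplies the lower bounds for $r=1$ and for diagonal loadings. ∎

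## 4 Channel Uncertainty Modeled by Ellipsoids

For the $\ell_q$ norm with fixed $q<\infty$, we have $\|w^{(n)}\|=n^{1/q}\|w\|$. Hence $h_L(t)\le t^q$ and $\alpha=0$. Theorem 3 and Remark 2 give the following.

**Corollary 1** *Suppose each user has either a protection function $\|A_ip\|_2$ with nonnegative $A_i$, or an arbitrary uncertainty ellipsoid of nonnegative rows centered at $\bar F_i$. Then two rounds with messages of $\mathrm{poly}(\kappa\nu/\delta)\log^4L$ bits yield, with probability at least $1-1/L$, a robustly feasible allocation of gap $\delta$.*

This covers the ellipsoids of [1]. For them, the growth of the number of rounds with robustness can be avoided, at the cost of messages whose length depends on $\kappa\nu/\delta$.

The same conclusion holds, with nonnegative loadings, for the ball-box perturbation set $\{\xi:\|\xi\|_\infty\le1,\ \|\xi\|_2\le\Omega\}$. If $\xi$ belongs to this set, so does $\xi^{(n)}/\sqrt n$. Hence $\|w^{(n)}\|\ge\sqrt n\,\|w\|$ and $h_L(t)\le t^2$.

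## 5 Polyhedrons and the D-norm

The D-norm with integer budget $\Gamma$ is the sum of the $\Gamma$ largest absolute entries [17, 20]. For $\Gamma=1$ and diagonal loadings it gives the polyhedral protection function $\max_jt_{ij}p_j$ of [1].

Taking $w$ to be $\Gamma$ ones shows that $h_L(t)\ge\lfloor L/\Gamma\rfloor$ for all $t\ge1$. Conversely, $\|y\|\ge(\Gamma/L)\|y\|_1$, so $h_L(t)\le tL/\Gamma$. Theorems 2–4 then give a sharp transition in the message length.

**Corollary 2** *Consider the D-norm with $\Gamma=L^{\gamma+o(1)}$ and general nonnegative loadings. For fixed $\kappa$, $\nu$, $r\ge2$ and $\beta>0$,*

$$\lim_{L\to\infty}\delta_L(r,L^\beta)=\begin{cases}\theta^{r+1},&\beta<1-\gamma,\\0,&\beta>1-\gamma.\end{cases}$$

*Remark 3* The ball-box set and the budget set with $\Gamma\approx\Omega\sqrt L$ are two standard safe approximations of the same chance constraint [16, Ch. 2]. For fixed $\Omega$ they lie on opposite sides of the law, with $\alpha=0$ and $\alpha=1/2$ respectively.

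For the polyhedral and D-norm protection functions of [1], the factor of two in Theorem 5 can be removed in the following ranges.

**Theorem 6** *Consider the D-norm with diagonal loadings, and fix $\kappa$, $\nu$ and $r\ge1$. Then $\delta_L(r,B)\ge\theta^{r+1}-o(1)$ in each of these cases:*

1) *$\Gamma=1$ and $1\le B\le L^{1/(r+3)}$;*

2) *$\Gamma/\log L\to\infty$, $B\ge1$ and $B\Gamma^2=o(L)$.*

*Proof* See Appendix C.

For example, if $\Gamma=\lceil\log^2L\rceil$, messages of $L/\log^5L$ bits are asymptotically no more useful in the worst case than a single power level.

## 6 Concluding remarks

For symmetric uncertainty models, the exponent $\alpha$ decides whether robustness must be paid for in rounds of message passing. When it must, the infrequent-feedback iteration pays exactly the right amount against general loadings, and at most about twice that amount against diagonal ones.

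These results are worst-case and asymptotic in the number of users. The constants in Algorithm 2 are too large for direct use, and the hard instances are not derived from a path-loss geometry. We leave open the classification of nonsymmetric perturbation sets, the exact gap for general diagonal models, and the regime in which $\kappa$ grows polynomially with $L$.

## A Proof of Lemma 1

Let $a=|A|u$, so that $\|a\|\le1$. For $a_l>0$ put $x_l=|(Ap)_l|/a_l\in[0,1]$, and put $x_l=0$ otherwise. Then $\|Ap\|=\|a\circ x\|$, where $\circ$ is the entrywise product.

*Rounding the weights.* Set $b_l=0$ if $a_l<\varepsilon/L$. Otherwise let $b_l$ be $a_l$ rounded down to an integer power of $1+\varepsilon$. Then $\|b\|\le1$ and $\|a-b\|\le2\varepsilon$. Rows with the same positive value of $b_l$ form a *class*. There are at most $Q=O(\varepsilon^{-1}\log(L/\varepsilon))$ classes.

*Sampling within rows.* If column $j$ is drawn with probability $|A_{lj}|u_j/a_l$, then

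$$x_l=\big|\mathbb E[\operatorname{sgn}(A_{lj})\,p_j/u_j]\big|.$$

For each row with $b_l>0$, draw $n_1=\lceil2\varepsilon^{-2}\ln(4L/\zeta)\rceil$ independent columns. Let $x_l'$ be the absolute value of the empirical mean, rounded down to a multiple of $\varepsilon$. It takes one of $J=\lfloor1/\varepsilon\rfloor+1$ values.

By Hoeffding's inequality, with probability at least $1-\zeta/2$, all these rows satisfy $|x'_l-x_l|\le2\varepsilon$. On this event the vector $y=b\circ x'$ satisfies

$$\big|\,\|y\|-\|Ap\|\,\big|\le4\varepsilon. \tag{5}$$

From now on we condition on the column samples.

*Sampling rows.* Let $M=h_L(1/\varepsilon)+1$ and $n_2=\lceil6JM\varepsilon^{-2}\ln(4JQ/\zeta)\rceil$. From a class of size $m\le n_2$, retain every row. From a larger class, retain $n_2$ independent uniform rows.

The summary lists the weight and size of each class, and the sampled columns and signs of each retained row. It does not depend on $p$, and its length is as claimed.

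Given $p$, the decoder computes $x_l'$ for the retained rows. A *type* is a class together with a value of $x'$. Let $n_c$ be the number of rows of type $c$. Its estimate $\hat n_c$ is the class size times the frequency of $c$ among the retained rows of that class, rounded down. The decoder forms a vector $\hat y$ with $\hat n_c$ entries of each type $c$, each equal to the class weight times the value, and returns $\|\hat y\|$. A rearrangement of $\hat y$ is dominated by $b$, so $\|\hat y\|\le1$.

In a sampled class of size $m$, call a type *light* if $n_c<\tau:=m/(2JM)$. All other types, including those of fully retained classes, are *heavy*. In a sampled class $\tau\ge1/\varepsilon$, so rounding down changes a heavy count by at most $\varepsilon n_c$. By Chernoff bounds, with probability at least $1-\zeta/2$,

$$(1-2\varepsilon)n_c\le\hat n_c\le(1+\varepsilon)n_c\ \text{ for all heavy types},\qquad \hat n_c\le2\tau\ \text{ for all light types}.$$

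*Light entries.* Let $w$ list the light entries of $y$, or those of $\hat y$. It has at most $m/M$ entries from a class of size $m$. Hence $w^{(M)}$ has length at most $L$, and a rearrangement of it is dominated by $b$. Since $M>h_L(1/\varepsilon)$,

$$\|w\|\le\varepsilon\|w^{(M)}\|\le\varepsilon .$$

*Heavy entries.* Deleting at most a fraction $\lambda$ of the entries of each type leaves a vector with at least $1-\lambda$ times the original norm. To see this, average the remaining vector over permutations within types, and use convexity and monotonicity, as in [15, Lemma 3.5].

Apply this to the heavy parts of $y$ and of $\hat y$, reducing each to the counts $\min\{n_c,\hat n_c\}$. Both heavy parts have norm at most one, so their norms differ by at most $2\varepsilon$.

Therefore $|\,\|\hat y\|-\|y\|\,|\le3\varepsilon$. Together with (5), this proves the lemma. ∎

## B Proof of Theorem 4

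### B.1 A Random Layered Network

The construction has integer parameters $k$, $q$ and $N$. Take disjoint layers of users $V_0,\dots,V_{r+1}$, each consisting of $k$ groups of $q$ users. A *transversal* of a layer contains one user from each group. For every $s$ and every $z\in[N]$, let $S_s(z)$ be an independent uniform transversal of $V_s$. All transversals are public.

Independently of them, draw a uniform $z_0\in[N]$ and independent uniform functions $\pi_1,\dots,\pi_r:[N]\to[N]$. Let $\pi_{r+1}$ be the identity, and put $z_s=\pi_s(z_{s-1})$. The users in $S_s(z_s)$ are *hot*, and the other users of $V_s$ are *cold*. For $i\in V_s$ with $s\ge1$, define

$$Z_i=\{z:\ i\in S_s(\pi_s(z))\},\qquad G_i=\bigcup_{z\in Z_i}S_{s-1}(z).$$

Thus $i$ is hot exactly when $z_{s-1}\in Z_i$.

Set $\bar F=0$, so that measurements carry no information. Hot users of $V_0$ have $v_i=\kappa$, cold users of $V_0$ have $v_i=L^{-2}$, and all other users have $v_i=1$. Protection functions are zero unless specified below. Every choice we make has three properties:

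- The data of $V_0$ depend only on $z_0$ and public information. For $1\le s\le r$, the data of $V_s$ depend only on $\pi_s$ and public information.
- The data of all other users are public.
- The network is acyclic and $g_i(p^*)\le\theta\kappa$ for all $i$. Since $1+\theta\kappa=\kappa$, this gives $p_i^*\le\min\{\kappa,\kappa v_i\}$.

These quantities are in normalized units. To obtain the actual instance, multiply the noise and power of each user by $L^4$ in the last layer and by $L^2$ elsewhere, and rescale the loadings accordingly. This preserves diagonal loadings and the ratios $p_i^*/v_i$. For large $L$ it also gives $1\le v_i\le2^L$.

**Lemma 3** *Let $\eta\in(0,1)$. Let $U\subseteq V_{r+1}$ be determined by the public information, the random seeds and the messages of an $r$-round protocol. Then*

$$\Pr\big[S_{r+1}(z_r)\subseteq U,\ |U|\le(1-\eta)kq\big]\le r\sqrt{rkqB/N}+(1-\eta)^k+\eta+2^{kq}e^{-2\eta^2N}.$$

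*Proof* Fix the transversals and the seeds. Merge each layer $s\le r$ into one player, holding $z_0$ if $s=0$ and $\pi_s$ otherwise. Each player sends at most $C=rkqB$ bits. The messages of the other users are determined by the earlier transcript.

Let player $s-1$ also announce $z_{s-1}$ in round $s$. It can do so because any earlier pointer has already been announced. Let $Y_s$ be this extended transcript after $s$ rounds. Given $Y_s$, the players' inputs remain independent, since each announcement constrains only its sender's input.

Let $\Delta_s$ be the expected total variation distance between the law of $z_s$ given $Y_s$ and the uniform law. Then $\Delta_0=0$.

For $s<r$, let $W$ be the message of player $s+1$ in round $s+1$. Given $Y_s$, the pair $(\pi_{s+1},W)$ is independent of $z_s$ and of all other announcements in that round. So $\pi_{s+1}$ has the same law given $Y_{s+1}$ as given $(Y_s,W)$. Under this law, let $d(z)\in[0,1]$ be the distance of $\pi_{s+1}(z)$ from uniform. The same independence gives

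$$\Delta_{s+1}=\mathbb E\,d(z_s)\le\Delta_s+\frac1N\sum_z\mathbb E\,d(z).$$

Player $s+1$ has not yet announced a pointer. The chain rule and conditional independence therefore bound the mutual information between $\pi_{s+1}$ and $Y_{s+1}$ by $C$ bits. The entries of $\pi_{s+1}$ are independent, so their individual mutual informations with $Y_{s+1}$ sum to at most $C$. By the Pinsker and Jensen inequalities, the last term above is at most $\sqrt{C/N}$. Hence $\Delta_r\le r\sqrt{C/N}$.

Since $Y_r$ determines $U$, the probability in question is at most $\Delta_r$ plus

$$\max_{|U|\le(1-\eta)kq}\ \frac1N\,\#\{z:\ S_{r+1}(z)\subseteq U\}.$$

Now average over the transversals. By the inequality of arithmetic and geometric means, a fixed such $U$ contains a uniform transversal with probability at most $(1-\eta)^k$. Hoeffding's inequality and a union bound over the $2^{kq}$ sets finish the proof. ∎

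**Lemma 4** *Fix $\eta\in(0,1/4)$, and assume $(1-\eta)^k\le\eta$, $B\ge1$ and $kqB=o(N)$. Suppose that with probability $1-o(1)$, in normalized units, all hot users of $V_{r+1}$ have $p_i^*\ge a>0$, and all but $\eta kq$ users of $V_{r+1}$ have $p_i^*\le b$. Then for large $L$,*

$$1-\delta_L(r,B)\le\frac{b+\eta\kappa+\kappa/L}{(1-\eta)\,a}.$$

*Proof* Take a protocol with gap $\delta$, and let $U$ consist of the last-layer users whose normalized output is at least $a$. With probability at least $1/2-o(1)$, both (3) and the assumed event hold. In that case $U$ contains every hot user of $V_{r+1}$.

The bound in Lemma 3 is at most $2\eta+o(1)$. So for some outcome we have in addition $|U|>(1-\eta)kq$. For this outcome, in actual units,

$$\mathbf 1^T\hat p\ge L^4kq(1-\eta)a,\qquad \mathbf 1^Tp^*\le L^4kq(b+\eta\kappa)+\kappa L^3 .$$

The claim follows from (3). ∎

### B.2 Embedding the Network in the Model

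Fix $\eta\in(0,1/4)$. Take $N=h_L(t)$, $q=\lceil2/\eta\rceil$ and $k=\lceil\log^2L\rceil$. Then $kqB=o(N)$, and the layers fit among the $L$ users. Let $w$ attain $h_L(t)$. For $i\in V_s$ with $s\ge1$, set

$$g_i(p)=\theta\,\frac{\|(y_zw)_{z\in Z_i}\|}{\|w^{(N)}\|},\qquad y_z=\frac1k\sum_{j\in S_{s-1}(z)}p_j .$$

This has the form (2). By (4), it lies between $(\theta/t)\max_{z\in Z_i}y_z$ and $\theta\max_{z\in Z_i}y_z$.

A hot user of $V_s$ has $z_{s-1}\in Z_i$. By induction, its optimal power is at least $t^{-s}\kappa$.

For $z\ne z_s$, the size of $S_s(z)\cap S_s(z_s)$ is binomial with mean at most $\eta k/2$. All these intersections therefore have size at most $\eta k$, except with probability at most $(r+1)Ne^{-\eta^2k/2}=o(1)$. On this event, cold users of $V_s$ have power at most $b_s$, where

$$b_0=L^{-2},\qquad b_s=1+\theta\big(\eta\kappa+(1-\eta)b_{s-1}\big). \tag{6}$$

Equivalently, $\kappa-b_s=\theta(1-\eta)(\kappa-b_{s-1})$, so

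$$b_{r+1}\le\kappa\big(1-\theta^{r+1}(1-\eta)^{r+1}\big)+L^{-2}.$$

Hot users form a fraction $1/q\le\eta$ of the last layer. Apply Lemma 4 with $a=t^{-(r+1)}\kappa$ and $b=b_{r+1}$. Letting $L\to\infty$ and then $\eta\to0$ proves the theorem. ∎

## C Proof of Theorem 5 and Theorem 6

We use the network of Appendix B.1 with $N=Dq$, where $D/\log L\to\infty$. With probability $1-o(1)$,

$$\text{every user lies in at most }2D\text{ transversals, and }|Z_i|\le4D\text{ for all }i. \tag{7}$$

The first assertion is a Chernoff bound over the transversals. Given the first, the second is a Chernoff bound over the functions $\pi_s$.

In each argument below we fix $\eta\in(0,1/4)$, apply Lemma 4, let $L\to\infty$ and then let $\eta\to0$. All loadings are diagonal.

In the first three arguments, take a constant $k$ with $(1-\eta)^k\le\eta$, and set $D=\lceil B\log^2L\rceil$ and $q=D^{r+2}$. Then $kqB=o(N)$, and the layers fit among the $L$ users. Call the hot users of $V_0$ *reached*, and call a user $i$ of a later layer reached if $G_i$ contains a reached user. Under (7), layer $s$ has at most $k(2Dk)^s=o(kq)$ reached users.

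*Proof of Theorem 6, case 1).* Set $g_i(p)=\theta\max_{j\in G_i}p_j$. Hot users have power $\kappa$. By induction, unreached users of $V_s$ have power at most $\kappa(1-\theta^s)+L^{-2}$. Lemma 4 gives the bound $\theta^{r+1}$. ∎

*Proof of Theorem 5, part 1).* Take $r=1$, and let the transversals of $V_2$ be copies of those of $V_1$. This is allowed because Lemma 3 does not use independence between the transversals of different layers. For $i\in V_1$ and its copy $i'\in V_2$, set

$$g_i(p)=\frac{\theta\,\|(p_j)_{j\in G_i}\|}{(1+1/L)\,\|\mathbf 1_k\|},\qquad g_{i'}(p)=\theta p_i ,$$

where $\mathbf 1_k$ consists of $k$ ones.

The cold users of $V_0$ contribute at most $1/L$ to the norm in the numerator, so $g_i(p^*)\le\theta\kappa$. Hot users of $V_2$ have power at least $\kappa/(1+1/L)$. Copies of unreached users have power at most $1+\theta+1/L=\kappa(1-\theta^2)+1/L$. Lemma 4 gives the bound $\theta^2$. ∎

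*Proof of Theorem 5, part 2).* Choose $t$ and $c>0$ with $h_L(t)\ge L^c$ for infinitely many $L$, and restrict to these $L$. Fix $j$ and put $n=4Dk=L^{o(1)}$. For large $L$, Lemma 2 gives a vector $w$ of length $m\le L^{1-c+o(1)}$ with $\|w^{(n)}\|\le t^{1/j}\|w\|$.

Give each user $l$ in layers $0,\dots,r$ its own $m$ *relay* users, each with noise $1$ and protection function $\theta p_l$. Their data are public. The total number of users needed is at most $(r+2)kq(m+1)\le L$.

User $i\in V_s$, $s\ge1$, places the weights $\theta w/\|w^{(n)}\|$ on the relays of each $l\in G_i$. If $|G_i|>n$, it uses only the first $n$ members of $G_i$. Under (7) this truncation never occurs.

All relays of a user have the same optimal power, so (4) applies with distortion $t^{1/j}$. Hot users of the last layer therefore have power at least $t^{-(r+1)/j}\kappa$. The depth of the network has doubled, so unreached users of the last layer have power at most $\kappa(1-\theta^{2r+2})+L^{-2}$. Applying Lemma 4, and finally letting $j\to\infty$, gives the bound $\theta^{2r+2}$. ∎

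*Proof of Theorem 6, case 2).* Take $k=\Gamma$, $q=\lfloor L/((r+2)\Gamma)\rfloor$ and $D=\lfloor\eta q/8\rfloor$. The hypotheses give $D/\log L\to\infty$ and $kqB/N=O(B\Gamma^2/L)=o(1)$.

Let $g_i(p)$ be $\theta/k$ times the sum of the $k$ largest powers in $G_i$. Hot users then have power $\kappa$.

Let $i\in V_s$ be cold, so that $z_{s-1}\notin Z_i$. Condition on $z_0$, the functions $\pi_1,\dots,\pi_r$, the transversals of $V_s$, and $S_{s-1}(z_{s-1})$. The $k$ hot users of $V_{s-1}$ then belong to $G_i$ independently, each with probability at most $|Z_i|/q$. This probability is at most $\eta/2$ when $|Z_i|\le4D$.

By (7), Hoeffding's inequality and $k/\log L\to\infty$, with probability $1-o(1)$ every cold user has at most $\eta k$ hot users in $G_i$. The cold powers therefore obey (6). Lemma 4 with $a=\kappa$ and $b=b_{r+1}$ gives the bound $\theta^{r+1}$. ∎
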